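# Lipschitz Well-Posedness and Connectedness Characterize Primal Lower Nice Functions

Claude

*Autonomous unpublished manuscript*

We prove converses to the well-posedness theorems for the inclusion $\dot u+\partial f(u)\ni h$, where $f$ is any proper lower semicontinuous function on a Hilbert space. In finite dimension, $f$ is primal lower nice at a point if and only if two conditions hold there: nearby points of its domain are joined to that point by short curves in the closure of the domain, and the inclusion is locally well posed in $W^{1,1}$, with Lipschitz dependence (in the uniform norm) on the initial value and on $h\in L^1$. With $L^2$ forcing and connectedness conditions on sublevel sets, we characterize in every Hilbert space the primal lower nice functions and the locally $\phi$-convex functions of order two. The same is done for convexity, among functions with a lower bound of linear growth. The Lipschitz constant is arbitrary, and no compactness or energy inequality is assumed.

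*Keywords:* Differential inclusions, primal lower nice functions, $\phi$-convexity, prox-regular sets, well-posedness

*Mathematics Subject Classification:* 49J52, 34A60, 34G25, 47J35

## Introduction

Let $f$ be a proper lower semicontinuous (lsc) function on a real Hilbert space $H$, and let $A$ be its subdifferential. Consider the problem
$$\dot u(t)+A(u(t))\ni h(t)\quad\text{a.e.},\qquad u(0)=x. \tag{1}$$
When $f$ is convex, its theory [1, 3] rests on the estimate
$$\|u(t)-\tilde u(t)\|\le L\Big(\|x-\tilde x\|+\int_0^t\|h-\tilde h\|\Big), \tag{2}$$
which holds with $L=1$ for the solutions with data $(x,h)$ and $(\tilde x,\tilde h)$.

Several substitutes for convexity are known to give a local theory. Degiovanni, Marino and Tosques [10] introduced $\phi$-convex functions, and forcing terms were treated in [20]. Marcellin and Thibault [15] studied the primal lower nice (pln) functions of Poliquin [18], for which the defect of convexity grows at most linearly with the subgradient. They obtained existence and a comparison estimate on a time interval inversely proportional to the initial energy. Perturbed problems appear in [4] for pln functions and in [11] for prox-regular sets. These results give sufficient conditions. We ask whether the conditions are also necessary.

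The converses known to us start from a contraction estimate. Contractivity forces monotonicity [13], and monotonicity of a subdifferential forces convexity [6]. In metric spaces, an evolution variational inequality forces geodesic $\lambda$-convexity [7, 16]. Such estimates become equalities at $t=0$ and can be differentiated there. An estimate (2) with $L>1$ cannot be used in this way. The generation theory for semigroups of Lipschitz operators [12] replaces the norm by an auxiliary functional, and so does not give an inequality for $f$ in the Hilbert norm.

We show that (2), with any constant $L$, does determine the class of the function. Here well-posedness means existence, a bound on the derivatives of the solutions, and (2); see Definition 1.3. In each statement below it is combined with a connectedness condition on the domain or the sublevel sets of $f$. That condition is proved to be necessary, and it is automatic when $f$ is the sum of a convex function and a continuous one.

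- In $\mathbb R^n$, local well-posedness for $L^1$ forcing characterizes the pln property (Theorem 4.4).
- In any Hilbert space, well-posedness for $L^2$ forcing, on a time interval inversely proportional to the energy of the data, characterizes the pln property (Theorem 3.3).
- Local well-posedness for $L^2$ forcing near a single energy level characterizes local $\phi$-convexity of order two (Theorem 3.4).
- If $f\ge-\alpha(1+\|\cdot\|)$, global well-posedness with one constant $L$ for all times characterizes convexity (Theorem 3.5).

To our knowledge, all four implications from well-posedness to the geometry of $f$ are new. So is the uniform $L^1$ theory for pln functions in $\mathbb R^n$, which allows initial values of infinite energy. The $L^2$ existence statements are variants of the results cited above, and we prove the nonconvex ones because we need their scaling.

The main idea is to transport a curve joining two equilibria by (1) with a linear feedback. We then compare one trajectory with a path that drifts across the family of trajectories at an exponential rate. The drift cancels the feedback to first order, and (2) becomes a resolvent estimate. Transporting curves by a flow is the method of Otto and Westdickenberg [17], and paths across the transported family were used by Daneri and Savaré [7]. The relation between resolvents and proximal mappings that we use is in the spirit of [2, 19]. Our length estimate builds on the width method for self-contracted curves [14, 8, 9].

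Section 1 contains the definitions, and Section 2 the resolvent estimate. Sections 3 and 4 treat $L^2$ and $L^1$ forcing. Section 5 deals with sets, constant forces and two examples.

## 1. Definitions and preliminary results

Throughout, $f:H\to\mathbb R\cup\{+\infty\}$ is proper and lsc, $u_0\in\operatorname{dom}f$, and $\Gamma$ is the closure of $\operatorname{dom}f$. Closed balls are written $B[x,r]$, and $\mathbb B=B[0,1]$. We put
$$N(r,m):=\{x\in B[u_0,r]: f(x)\le f(u_0)+m\}.$$
The proximal subdifferential $\partial_Pf(x)$, for $x\in\operatorname{dom}f$, consists of the $v$ such that, for some $\chi\ge0$ and all $y$ near $x$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\chi\|y-x\|^2. \tag{3}$$

**Definition 1.1.** (a) The function $f$ is *pln at $u_0$* if there are $s,c>0$ such that (3) holds with $\chi=c(1+\|v\|)$ for all $x,y\in B[u_0,s]$ and $v\in\partial_Pf(x)$.

(b) It is *$\phi$-convex of order two at $u_0$* if there are $s,c>0$ such that (3) holds with $\chi=c(1+\|v\|^2)$ for all $x\in N(s,s)$, $y\in B[u_0,s]$ and $v\in\partial_Pf(x)$.

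Part (a) is [15, Definition 1.1] with the constants renamed. Part (b) is the condition of [10], localized around $(u_0,f(u_0))$.

**Definition 1.2.** An operator $A:H\rightrightarrows H$ is *admissible* if its graph is a Borel set, $\partial_Pf\subset A$, and $\operatorname{dom}A\subset\operatorname{dom}f$.

The operator $\partial_Pf$ is admissible. Indeed, for each integer $k$, the pairs $(x,v)$ such that $f(x)\le k$ and (3) holds with $\chi=k$ for $\|y-x\|<1/k$ form a closed set. The Fréchet subdifferential is admissible for a similar reason.

**Definition 1.3.** Let $q\in\{1,2\}$, $T,\rho>0$, $L\ge1$ and $D\subset H$. Call $(x,h)$ a datum if $x\in D$ and $\|h\|_{L^q(0,T;H)}\le\rho$. An operator $A$ has property $W_q(T,D,\rho,L)$ if:

(W1) for every datum, (1) has a solution in $W^{1,q}(0,T;H)$, and the derivatives of these solutions form a bounded subset of $L^q$;

(W2) for $T'\le T$, any two solutions in $W^{1,q}(0,T';H)$ associated with two data satisfy (2) on $[0,T']$.

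The property implies uniqueness, and it persists when $T$, $D$ or $\rho$ is decreased.

A *curve* is a Lipschitz mapping on $[0,1]$, parametrized so that its Lipschitz constant is its length. We extend it to $\mathbb R$ by constants.

**Definition 1.4.** Let $\kappa\ge1$. A set $S$ is *$\kappa$-linked in* $S'$ if any $x,y\in S$ are joined by a curve in $S'$ of length at most $\kappa\|x-y\|$. We also consider the weaker kind of condition

(C) for each $\varepsilon>0$, every $x\in\operatorname{dom}f$ close enough to $u_0$ is joined to $u_0$ by a curve in $\Gamma$ of length at most $\varepsilon$.

We use two known results.

**(F1)** If $f$ is bounded below on a closed ball $B$ meeting $\operatorname{dom}f$, and $\lambda>0$, then $f+\frac1{2\lambda}\|\cdot-z\|^2$ attains its minimum over $B$ for a dense set of $z\in H$. This is Stegall's principle [5, Chapter 1, Theorem 4.2] applied to $f+\frac1{2\lambda}\|\cdot\|^2$.

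**(F2)** If $f$ is pln at $x\in\operatorname{dom}f$, then (1), with $A=\partial_Pf$ and $h=0$, has an absolutely continuous solution on some interval $[0,T]$, along which $f$ is nonincreasing [15, Theorem 2.9].

If a minimizer $p$ in (F1) is interior to $B$, then $(z-p)/\lambda\in\partial_Pf(p)$. If $z=x+\lambda v$ with $x\in B$, comparison with $x$ and Young's inequality give
$$f(p)+\frac1{4\lambda}\|p-x\|^2\le f(x)+\lambda\|v\|^2. \tag{4}$$

Finally, suppose that (3) holds with a continuous coefficient $\chi=\chi(v)$ for all $x,y\in B$ and $v\in A(x)$. Adding two such inequalities gives
$$\langle v-\tilde v,x-\tilde x\rangle\ge-(\chi(v)+\chi(\tilde v))\|x-\tilde x\|^2. \tag{5}$$
Let $u,\tilde u$ be solutions with values in $B$, and put $\xi=h-\dot u$, $\tilde\xi=\tilde h-\dot{\tilde u}$. Gronwall's lemma yields
$$\|u(t_2)-\tilde u(t_2)\|\le\Big(\|u(t_1)-\tilde u(t_1)\|+\int_{t_1}^{t_2}\|h-\tilde h\|\Big)\exp\int_{t_1}^{t_2}\big(\chi(\xi)+\chi(\tilde\xi)\big). \tag{6}$$

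## 2. From well-posedness to subgradient inequalities

### 2.1. Shortening curves between equilibria

**Lemma 2.1.** *Let $U:\mathbb R\times[0,T]\to H$ be Lipschitz in its first variable $\theta$, uniformly in $t$. Assume that $U(\theta,\cdot)\in W^{1,q}$, with derivatives bounded in $L^q$ uniformly in $\theta$. Let $\psi\in C^1([0,T])$, and let $Z$ be a null subset of $\mathbb R\times[0,T]$.*

*Then, for almost every $\theta$, the point $(\theta+\psi(t),t)$ lies outside $Z$ for almost every $t$, and $t\mapsto U(\theta+\psi(t),t)$ belongs to $W^{1,q}$, with derivative $(U_t+\dot\psi\,U_\theta)(\theta+\psi(t),t)$.*

**Proof.** The mapping $U$ is continuous, so we may assume that $H$ is separable. Its partial derivatives exist on Borel sets of full measure and belong to $L^q$ on bounded rectangles. For $e\in H$, the function $\langle e,U\rangle$ is absolutely continuous on all coordinate lines, hence of class $W^{1,q}$ on bounded rectangles.

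The shear $(\theta,t)\mapsto(\theta+\psi(t),t)$ is a measure preserving $C^1$ diffeomorphism, so the Sobolev chain rule applies to it. A continuous Sobolev function is absolutely continuous on almost every coordinate line. Let $e$ range over a countable dense set and apply Fubini's theorem. □

The next proposition concerns an arbitrary operator and does not involve $f$.

**Proposition 2.2.** *Let $A$ have a Borel graph and property $W_q(T,D,\rho,L)$. Let $\lambda>0$, and put*
$$a:=T/\lambda,\qquad M=M(L,a):=4+2L(1+a)e^{La}.$$
*Let $v_i\in A(x_i)$, $i=0,1$. Suppose that $x_0$ and $x_1$ are joined in $D$ by a curve of length $\ell$ with*
$$M(\ell+\lambda\|v_0\|+\lambda\|v_1\|)\le\lambda\rho\,T^{-1/q}. \tag{7}$$
*Then they are joined in the closure of $\operatorname{dom}A$ by a curve of length at most*
$$Le^{-a}\ell+L\|x_1-x_0+\lambda(v_1-v_0)\|. \tag{8}$$

**Proof.** Let $\gamma$ be the given curve. Let $z(\cdot)$ be the segment from $x_0+\lambda v_0$ to $x_1+\lambda v_1$, and let $\zeta$ be its length. Put $R:=\rho T^{-1/q}$, so that every forcing term bounded by $R$ is allowed. Put also $\beta:=\ell+\lambda\|v_0\|+\lambda\|v_1\|$, and note that $\zeta\le\beta$.

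∗ **The feedback problem.** Let $\Pi$ be the projection onto $B[0,R/2]$, and fix $\theta\in\mathbb R$. To $w\in C([0,T];H)$ associate the solution $\Phi w$ of (1) with initial value $\gamma(\theta)$ and forcing $\Pi((z(\theta)-w)/\lambda)$. By (2),
$$\|\Phi w(t)-\Phi\tilde w(t)\|\le\frac L\lambda\int_0^t\|w-\tilde w\|.$$
So an iterate of $\Phi$ is a contraction, and $\Phi$ has a unique fixed point $U(\theta,\cdot)$. By (2) and Gronwall's lemma, $U$ is Lipschitz in $\theta$ with constant $K:=Le^{La}(\ell+a\zeta)$.

Condition (7) gives $\|v_i\|\le R/2$. By uniqueness, $U(\theta,\cdot)\equiv x_0$ for $\theta\le0$ and $U(\theta,\cdot)\equiv x_1$ for $\theta\ge1$. Therefore
$$\|z(\theta)-U(\theta,t)\|\le\zeta+\lambda\|v_0\|+K\le M\beta/2\le\lambda R/2,$$
and $\Pi$ is inactive. Thus, for every $\theta$ and almost every $t$,
$$\frac{z(\theta)-U(\theta,t)}\lambda-U_t(\theta,t)\in A(U(\theta,t)). \tag{9}$$
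The set where (9) fails is Borel, so it is null by Fubini's theorem.

∗ **Drifting across the trajectories.** Put $\varphi(t):=e^{(t-T)/\lambda}$, and let $\varepsilon>0$ satisfy $\varepsilon K\le\lambda R/2$. By (W1), Lemma 2.1 applies with $\psi=\varepsilon\varphi$. Since $\dot\varphi=\varphi/\lambda$, for almost every $\theta$ the path $\tilde u(t):=U(\theta+\varepsilon\varphi(t),t)$ is a $W^{1,q}$ solution of (1) with forcing
$$\tilde h=\lambda^{-1}\big[z(\theta+\varepsilon\varphi)-U(\theta+\varepsilon\varphi,t)+\varepsilon\varphi\,U_\theta(\theta+\varepsilon\varphi,t)\big].$$
Its initial value lies in $D$, and $\|\tilde h\|\le R$. If $h$ is the forcing of $U(\theta,\cdot)$, then
$$\lambda(\tilde h-h)=z(\theta+\varepsilon\varphi)-z(\theta)-r_\varepsilon(\theta,t),$$
where
$$r_\varepsilon(\theta,t):=U(\theta+\varepsilon\varphi,t)-U(\theta,t)-\varepsilon\varphi\,U_\theta(\theta+\varepsilon\varphi,t).$$
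Apply (2) at time $T$, divide by $\varepsilon$, and integrate in $\theta$. Since $\varphi(0)=e^{-a}$, $\varphi(T)=1$ and $\int_0^T\varphi\le\lambda$, we obtain
$$\int_{\mathbb R}\frac{\|U(\theta+\varepsilon,T)-U(\theta,T)\|}\varepsilon\,d\theta\le Le^{-a}\ell+L\zeta+\frac L\lambda\int_0^T\!\!\int_{\mathbb R}\frac{\|r_\varepsilon\|}\varepsilon\,d\theta\,dt .$$

For each $t$, the mapping $U_\theta(\cdot,t)$ is bounded by $K$ and supported in $[0,1]$. Hence the difference quotients of $U(\cdot,t)$ converge to it in $L^1(\mathbb R;H)$. The inner integral on the right is therefore at most $2K$ and tends to $0$ with $\varepsilon$. The left side tends to the length of $U(\cdot,T)$, which is thus bounded by (8).

This curve joins $x_0$ to $x_1$. By (9) and continuity in $t$, it lies in the closure of $\operatorname{dom}A$. □

### 2.2. Recovering the function

We now turn resolvent estimates into the inequality
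$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac1{2\lambda}\|y-x\|^2\quad\text{for all }y\in B[u_0,r]. \tag{10}$$

**Lemma 2.3.** *Let $r,m,\lambda>0$ and $\sigma:=\sqrt{\lambda m}\le r/10$. Assume that $f\ge f(u_0)-m$ on $B[u_0,r]$. Let $x\in N(r/2,m)$ and $\lambda\|v\|<\sigma$. Suppose that, for some constant $C$,*
$$\|p-x\|\le C\|p-x+\lambda(w-v)\| \tag{11}$$
*whenever*
$$p\in N(r,2m),\quad w\in\partial_Pf(p),\quad\|p-x\|\le4\sigma,\quad\lambda\|w\|\le5\sigma. \tag{12}$$
*Then (10) holds.*

**Proof.** By (F1), choose $v_j\to v$ with $\lambda\|v_j\|<\sigma$ such that $f+\frac1{2\lambda}\|\cdot-x-\lambda v_j\|^2$ has a minimizer $p_j$ over $B[u_0,r]$. By (4), $f(p_j)\le f(u_0)+2m$ and $\|p_j-x\|^2\le12\sigma^2$. So $p_j$ is interior to the ball, and $p_j$ and $w_j:=v_j+(x-p_j)/\lambda$ satisfy (12).

Then (11) gives $\|p_j-x\|\le C\lambda\|v_j-v\|\to0$. By lower semicontinuity, $x$ minimizes $f+\frac1{2\lambda}\|\cdot-x-\lambda v\|^2$ over the ball. This is (10). □

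**Lemma 2.4.** *Let $A$ be admissible and $0<\sigma\le r/10$. Suppose that (10) holds with $\lambda=\sigma^2/m$ whenever $m\ge1$, $x\in N(r/2,m)$, $v\in A(x)$ and $\sigma\|v\|<m$. Then $f$ is pln at $u_0$, and $A=\partial_Pf$ near $u_0$.*

**Proof.** Let $x\in B[u_0,\sigma]$ and $v\in A(x)$. Take $m:=1+(f(x)-f(u_0))^++\sigma\|v\|$. With $y=u_0$, (10) gives $f(x)-f(u_0)\le\sigma\|v\|+m/2$. Hence $m\le2+4\sigma\|v\|$. So (3) holds with $\chi=\sigma^{-2}(1+2\sigma\|v\|)$ for all $y\in B[u_0,r]$, which proves both assertions. □

**Proposition 2.5.** *Given $L,\kappa\ge1$, there is $k\ge2\kappa$ with the following property. Let $A$ have a Borel graph and property $W_2(T,D,\rho,L)$. Let $r,m,\lambda>0$, and assume that:*

(i) *$N(r,2m)$ is $\kappa$-linked in $D$, and $\partial_Pf\subset A$ on $N(r,2m)$;*

(ii) *$f\ge f(u_0)-m$ on $B[u_0,r]$;*

(iii) *$km\le\rho^2$, $k\lambda\le T$ and $\lambda m\le r^2/100$.*

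*Then (10) holds whenever $x\in N(r/2,m)$, $v\in A(x)$ and $\lambda\|v\|^2<m$.*

**Proof.** Put $a:=\log(2L\kappa)$, $M:=M(L,a)$, $k:=aM^2(4\kappa+6)^2$ and $\sigma:=\sqrt{\lambda m}$. Let $(p,w)$ satisfy (12). Join $x$ to $p$ in $D$ by a curve of length $\ell\le\kappa\|p-x\|$. Then
$$M(\ell+\lambda\|v\|+\lambda\|w\|)\le M(4\kappa+6)\sigma\le\lambda\rho\,(a\lambda)^{-1/2}.$$
So Proposition 2.2 applies on $[0,a\lambda]\subset[0,T]$. It gives
$$\|p-x\|\le\tfrac12\|p-x\|+L\|p-x+\lambda(w-v)\|.$$
Apply Lemma 2.3 with $C=2L$. □

## 3. Evolution problems with square integrable forcing

### 3.1. Existence and connectedness

For $b\in\,]0,+\infty]$, let $A_b$ be the restriction of $\partial_Pf$ to $\{f\le f(u_0)+b\}$. Given $s,m>0$ and $b\ge3m$, consider the assumption

(Q) $f\ge f(u_0)-m$ on $B[u_0,s]$, and (3) holds for $x,y\in B[u_0,s]$ and $v\in A_b(x)$ with
$$\chi=\frac1{100}\Big(\frac m{s^2}+\frac{\|v\|^2}m\Big).$$

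If $f$ is pln at $u_0$, then (Q) holds with $b=+\infty$ for one small $s$ and **all** $m\ge1$. Indeed, $m/s^2+\|v\|^2/m\ge(1+\|v\|)/s$ when $s\le1/2$ and $m\ge1$. If $f$ is $\phi$-convex of order two at $u_0$, then (Q) holds with $b=3m$ for every small $m$ and every $s$ that is small enough in terms of $m$.

Replacing $f$ by $(f(u_0+s\,\cdot)-f(u_0))/m$ and $t$ by $mt/s^2$ reduces the next two proofs to the case $u_0=0$, $f(0)=0$, $s=m=1$.

**Proposition 3.1.** *Under (Q), $A_b$ has property $W_2\big(s^2/(100m),\,N(s/2,m),\,\sqrt m,\,2\big)$.*

**Proof.** Let $T=1/100$, $x\in N(1/2,1)$ and $\|h\|_{L^2}\le1$.

∗ **Approximation.** Put $\tau_n:=T/n$ and $x_0:=x$. By (F1), choose successively $h_j$ within $1/n$ of the mean of $h$ on $](j-1)\tau_n,j\tau_n]$, such that
$$f+\frac1{2\tau_n}\|\cdot-x_{j-1}-\tau_nh_j\|^2$$
has a minimizer $x_j$ over $\mathbb B$. Let $u_n$ be the piecewise affine interpolant of the $x_j$. Let $\bar u_n$ and $h^n$ equal $x_j$ and $h_j$ on the $j$th interval.

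Then $h^n\to h$ in $L^2$ and $\|h^n\|^2_{L^2}\le2$. Summing (4) gives $f(x_j)\le3$ and $\|\dot u_n\|_{L^2}\le4$, whence $\|x_j\|\le9/10$. Consequently
$$\xi_n:=h^n-\dot u_n\in A_b(\bar u_n),\qquad\|\xi_n\|_{L^2}\le6,\qquad\|u_n-\bar u_n\|_\infty\le4\sqrt{\tau_n}.$$

∗ **Convergence.** Put $d:=u_n-u_l$ and $\epsilon:=4\sqrt{\tau_n}+4\sqrt{\tau_l}$. By (5),
$$\langle\dot d,d\rangle\le2\|h^n-h^l\|+\epsilon(\|\xi_n\|+\|\xi_l\|)+\tfrac1{50}\big(2+\|\xi_n\|^2+\|\xi_l\|^2\big)(\|d\|^2+\epsilon^2).$$
By Gronwall's lemma, $(u_n)$ converges uniformly to some $u$. This limit takes values in $N(9/10,3)$ and satisfies $\|\dot u\|_{L^2}\le4$. Moreover, $\xi_n\to\xi:=h-\dot u$ weakly in $L^2$.

We identify the limit by adapting [15, Lemma 1.9]. Choose convex combinations $\sum_{l\ge n}\alpha_{nl}\xi_l$ that converge to $\xi$ almost everywhere. By Fatou's lemma, for almost every $t$ the numbers $\sum_l\alpha_{nl}\|\xi_l(t)\|^2$ have a subsequence bounded by some $S_t<\infty$. Average (3) at $(\bar u_l(t),\xi_l(t))$ with these weights, and pass to the limit along that subsequence. We obtain (3) at $(u(t),\xi(t))$ for all $y\in\mathbb B$, with $\chi=(1+S_t)/100$. So $u$ solves (1).

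∗ **Stability.** By (6), any $W^{1,2}$ solution with the same datum agrees with $u$ as long as it stays in $\mathbb B$. Since $\|u\|\le9/10$, it agrees with $u$ throughout. For two of the constructed solutions, $\|\xi\|_{L^2},\|\tilde\xi\|_{L^2}\le5$, so the exponential in (6) is at most $e^{51/100}<2$. □

**Proposition 3.2.** *Under (Q), $N(s/20,m)$ is $18$-linked in $N(s,2m)$.*

**Proof.** For $0<\lambda\le1/100$, let $Z_\lambda$ be the open set of points at distance less than $\sqrt\lambda$ from $N(1/2,1)$. Suppose that $z\in Z_\lambda$ and that $p$ minimizes $f+\frac1{2\lambda}\|\cdot-z\|^2$ over $\mathbb B$. The minimum is at most $3/2$, so $f(p)\le3/2$ and $\|p-z\|^2\le5\lambda$. Hence $\|p\|<1$, and $w:=(z-p)/\lambda\in A_b(p)$ satisfies $\lambda\|w\|^2\le5$.

For two such pairs, (5) gives $\langle z-z',p-p'\rangle\ge\frac12\|p-p'\|^2$. By (F1), completeness and lower semicontinuity, a unique minimizer $P_\lambda z$ exists for every $z\in Z_\lambda$. The mapping $P_\lambda:Z_\lambda\to N(1,2)$ is $2$-Lipschitz.

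Let $x\in N(1/2,1)$, so that $\|P_\lambda x-x\|\le2\sqrt\lambda$. Put $\lambda':=3\lambda/4$ and $z':=(3x+P_\lambda x)/4$. An inequality of the form (10) persists when $\lambda$ decreases, so $P_\lambda x=P_{\lambda'}z'$. The segment $[x,z']$ has length at most $\sqrt\lambda/2$ and lies in $Z_{\lambda'}$. Its image under $P_{\lambda'}$ joins $P_{\lambda'}x$ to $P_\lambda x$ and has length at most $\sqrt\lambda$. Iterating, we join $x$ to $P_\lambda x$ in $N(1,2)$ with length at most
$$\sqrt\lambda\sum_{j\ge0}(3/4)^{j/2}\le8\sqrt\lambda.$$

For distinct $x,y\in N(1/20,1)$, take $\sqrt\lambda=\|x-y\|$. Then $[x,y]\subset Z_\lambda$. Join $x$ to $P_\lambda x$, follow $P_\lambda([x,y])$, and join $P_\lambda y$ to $y$. The total length is at most $18\|x-y\|$. □

### 3.2. The characterizations

**Theorem 3.3 (Primal lower nice functions).** *In any Hilbert space, the following are equivalent:*

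(a) *$f$ is pln at $u_0$.*

(b) *There are $r,\delta>0$, $\kappa,L\ge1$ and an admissible $A$ such that, for every $m\ge1$, the set $N(r,m)$ is $\kappa$-linked in $\{f\le f(u_0)+\kappa m\}$ and $A$ has property $W_2(\delta/m,N(\delta,m),\sqrt m,L)$.*

*Any such $A$ equals $\partial_Pf$ near $u_0$. Under (a), one can take $A=\partial_Pf$ and $L=2$.*

**Proof.** Assume (a). Propositions 3.1 and 3.2 give (b) with $r=s/20$, $\delta=s^2/100$ and $\kappa=18$.

Assume (b). Decrease $r$ so that $(1+2\kappa)r\le\delta$ and $f\ge f(u_0)-1$ on $B[u_0,r]$. Let $k$ be given by Proposition 2.5, and put $\sigma:=\min\{r/10,\sqrt\delta/k\}$.

For $m\ge1$, the set $N(r,2m)$ is $\kappa$-linked in $D:=N(\delta,km)$, and $A$ has property $W_2(\delta/(km),D,\sqrt{km},L)$. So Proposition 2.5 applies with $\lambda=\sigma^2/m$. Lemma 2.4 concludes the proof. □

**Theorem 3.4 ($\phi$-convexity of order two).** *In any Hilbert space, the following are equivalent:*

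(a) *$f$ is $\phi$-convex of order two at $u_0$.*

(b) *There are $b\ge\delta\ge r>0$, $\kappa,L\ge1$ and an admissible $A$ such that $N(r,r)$ is $\kappa$-linked in $N(\delta,\delta)$, and the restriction of $A$ to $\{f\le f(u_0)+b\}$ has property $W_2(\delta,N(\delta,\delta),\delta,L)$.*

**Proof.** Assume (a). Choose $s,m$ satisfying (Q) with $b=3m$. Proposition 3.1 gives the well-posedness for some $\delta\le m$. Then choose $s'\le\delta$ and $m'\le\delta/2$ satisfying (Q). Proposition 3.2 gives the linking with $r=\min\{s'/20,m'\}$.

Assume (b), and let $k$ be given by Proposition 2.5. Put $m:=\min\{r/2,\delta^2/k\}$. Choose $r'\le r$ such that $f\ge f(u_0)-m$ on $B[u_0,r']$, and put
$$\lambda_0:=\min\{m,\ \delta/k,\ r'^2/(100m)\}.$$
For $x\in N(r'/2,m)$ and $v\in\partial_Pf(x)$, apply Proposition 2.5 with radius $r'$ and $\lambda=\lambda_0/(1+\|v\|^2)$. The resulting inequality (10) is (a). □

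**Theorem 3.5 (Convexity).** *Assume that $f\ge-\alpha(1+\|\cdot\|)$ for some $\alpha>0$. The following are equivalent:*

(a) *$f$ is convex.*

(b) *Any two points of $\operatorname{dom}f$ are joined by a curve on which $f$ is bounded, and there are $L\ge1$ and an admissible $A$ with property $W_2(m,N(m,m),m,L)$ for all $m\ge1$.*

**Proof.** If $f$ is convex, segments serve as curves. By [3, Lemma 3.1 and Theorem 3.6], for $x\in\operatorname{dom}f$ and $h\in L^2$ there is a $W^{1,2}$ solution, (2) holds with $L=1$, and
$$\int_0^T\|\dot u\|^2=\int_0^T\langle h,\dot u\rangle+f(x)-f(u(T)).$$
Since (2) bounds $u(T)$, this gives the bound in (W1).

Assume (b). Fix $\lambda>0$, $v\in A(x)$, $w\in A(p)$, and a curve from $x$ to $p$ on which $f$ is bounded. For every $T$, Proposition 2.2 applies once $m$ is large. Letting $T\to\infty$ in (8) gives (11) with $C=L$.

Choose $C'>0$ such that $f\ge f(u_0)-C'(1+r)$ on $B[u_0,r]$ for all $r$. Lemma 2.3 applies with $m=C'(1+r)$ for all large $r$. Letting $r\to\infty$ and then $\lambda\to\infty$, we find
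$$f(y)\ge f(x)+\langle v,y-x\rangle\quad\text{for all }y\in H,\ v\in\partial_Pf(x).$$

Now let $y=(1-t)y_0+ty_1$, with $y_0,y_1\in\operatorname{dom}f$ and $t\in[0,1]$. Apply (F1) on a ball so large that, by the lower bound on $f$, the minimizers are interior. This gives $z$ and $p$ with $\|z-y\|\le\lambda$ and $(z-p)/\lambda\in\partial_Pf(p)$. Hence
$$(1-t)f(y_0)+tf(y_1)\ge f(p)+\frac{\langle z-p,y-p\rangle}\lambda\ge\inf_H\Big(f+\frac{\|\cdot-y\|^2}{2\lambda}\Big)-\frac\lambda2 .$$
The right side tends to $f(y)$ as $\lambda\downarrow0$. □

## 4. Evolution problems with integrable forcing

For a pln function, the exponent in (6) involves the lengths of the trajectories. With $L^1$ forcing and unbounded initial energy, the energy estimate does not control these lengths, so we bound them geometrically.

### 4.1. *A priori* length estimates

In this subsection $H=\mathbb R^n$, $A=\partial_Pf$, and $f$ is pln at $u_0$ with constants $s\le1$ and $c$. We assume that $f\ge f(u_0)-1$ on $B:=B[u_0,s]$. For an absolutely continuous solution $u$ with forcing $h$, put
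$$\hat u(t):=(t,u(t))\in\mathbb R^{n+1},\qquad\ell_u(J):=\int_J(1+\|\dot u\|+\|h\|).$$
Let $\alpha:=(2n+4)^{-1/2}$, and fix a finite $\alpha/2$-net $E$ of the unit sphere of $\mathbb R^{n+1}$. Put
$$K:=17|E|/\alpha,\qquad\eta:=\alpha^2/(10K).$$
If two solutions in $B$ both satisfy $c\,\ell\le\eta$, the exponential in (6) is at most $e^{2\eta}<2$.

**Lemma 4.1.** *Let $u:I\to B$ be a solution with $h=0$ on a compact interval. Assume that $f\circ u$ is nonincreasing and $c\,\ell_u(I)\le\eta$. Put*
$$w_I(t):=\sum_{e\in E}\max\{\langle e,\hat u(t')\rangle:t'\in I,\ t'\ge t\}.$$
*Then, for $t_1\le t_2\le t_3$ in $I$:*

(a) $\|\hat u(t_2)-\hat u(t_3)\|\le2\|\hat u(t_1)-\hat u(t_3)\|$;

(b) $w_I(t_1)-w_I(t_2)\ge\frac\alpha6\|\hat u(t_2)-\hat u(t_1)\|$;

(c) $\ell_u([t_1,t_2])\le K\|\hat u(t_2)-\hat u(t_1)\|$.

**Proof.** Applying (6) to $u$ and its translates shows that $u$ is Lipschitz away from the left endpoint of $I$. By continuity, we may assume that it is Lipschitz on $I$.

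For almost every $t<t_3$, inequality (3) with $y=u(t_3)$ gives
$$\tfrac12\tfrac d{dt}\|\hat u(t)-\hat u(t_3)\|^2\le c(1+\|\dot u(t)\|)\|\hat u(t)-\hat u(t_3)\|^2.$$
Therefore
$$\|\hat u(t_2)-\hat u(t_3)\|\le\big(1+2c\,\ell_u([t_1,t_2])\big)\|\hat u(t_1)-\hat u(t_3)\|, \tag{13}$$
which proves (a).

Call a compact interval $J\subset I$ *$K'$-good* if (c) holds on $J$ with $K'$ in place of $K$.

∗ **Claim.** *If $J$ is $K'$-good and $2cK'\ell_u(J)\le\alpha^2$, then (b) holds for $w_J$, and $J$ is $K$-good.*

Let $t_1<t_2\le t_3$ lie in $J$, and put $d_i:=\hat u(t_i)-\hat u(t_1)$. By (13),
$$\|d_3\|-\frac{\langle d_2,d_3\rangle}{\|d_3\|}\le\|d_3-d_2\|\le(1+2cK'\|d_2\|)\|d_3\|.$$
Since $\|d_3\|\le\ell_u(J)$, we get $\langle d_2,d_3\rangle\ge-\alpha^2\|d_2\|\|d_3\|$.

Let $\Sigma$ be the set of unit directions from $\hat u(t_1)$ to the later points of $\hat u(J)$. By Carathéodory's theorem, each point of its convex hull is a combination of $n+2$ of them. It therefore has squared norm at least $\frac1{n+2}-\alpha^2=\alpha^2$. By separation, some unit vector has inner product at most $-\alpha$ with every element of $\Sigma$. So some $e\in E$ has inner product at most $-\alpha/2$ with every element of $\Sigma$.

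By (a), $\|d_2\|\le3\|d_3\|$. The term of $w_J$ associated with $e$ thus drops by at least $\frac\alpha6\|d_2\|$ between $t_1$ and $t_2$. The other terms do not increase. This proves (b) for $w_J$.

The same argument applies to $J'=[t_1,t_2]\subset J$. Summing over partitions of $J'$ and using (a), we obtain
$$\ell_u(J')\le\frac{6\sqrt2}\alpha\big(w_{J'}(t_1)-w_{J'}(t_2)\big)\le\frac{12\sqrt2\,|E|}\alpha\|d_2\|\le K\|d_2\|.$$
The claim follows.

∗ **Conclusion.** Every interval is $(1+\operatorname{Lip}u)$-good. By the claim, all sufficiently short intervals are $K$-good. By (a), the union of two adjacent $K$-good intervals is $5K$-good. Since $10K\eta=\alpha^2$, the claim shows that this union is $K$-good. After finitely many steps $I$ is $K$-good, and the claim gives (b). □

Fix $r>0$ with $3r<s$ and $10Kcr\le\eta$.

**Lemma 4.2.** *For $x\in\operatorname{dom}f\cap B[u_0,r]$, problem (1) with $h=0$ has a solution $t\mapsto S_tx$ on $[0,r^2]$. It stays in $B[u_0,3r]$, $f$ is nonincreasing along it, and $\ell\le5Kr$.*

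**Proof.** Start with (F2). As long as $t\le r^2$, $u$ stays in $B$ and $c\,\ell_u([0,t])\le\eta$, inequality (3) with $y=u_0$ gives
$$\tfrac12\tfrac d{dt}\|u-u_0\|^2\le1+c(1+\|\dot u\|)\|u-u_0\|^2.$$
Hence $\|u(t)-u_0\|\le3r<s$. Lemma 4.1(c) then gives
$$\ell_u([0,t])\le K(r^2+4r)\le5Kr\le\eta/(2c).$$
So neither of the last two restrictions becomes active.

At the end of an interval of existence, $u$ has a limit because its length is finite. By lower semicontinuity this limit lies in $\operatorname{dom}f$. It is interior to $B$, so $f$ is pln there, and (F2) continues the solution. □

**Proposition 4.3.** *Let $\delta:=r^2/36$ and $x\in\operatorname{dom}f\cap B[u_0,\delta]$. Let $h$ be a step function with $\int_0^\delta\|h\|\le\delta$. Then (1) has a solution $u:[0,\delta]\to\operatorname{dom}f\cap B[u_0,r]$ with $c\,\ell_u([0,\delta])\le\eta$. Moreover, for $[a,b]\subset[0,\delta]$,*
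$$\ell_u([a,b])\le7K\Big(\|\hat u(b)-\hat u(a)\|+\int_a^b\|h\|\Big). \tag{14}$$

**Proof.** On an interval where $h$ equals a constant $v$, local solutions come from (F2) applied to $f-\langle v,\cdot\rangle$. We first prove (14) on any initial interval where $u$ stays in $B[u_0,r]$ and $c\,\ell_u\le\eta$.

For $t\in[a,b]$, let $y_t(t'):=S_{t'-t}u(t)$ be the unforced continuation of $u$ on $[t,b]$. Put
$$V(t):=\sum_{e\in E}\max_{t\le t'\le b}\langle e,\hat y_t(t')\rangle .$$
Let $t_1<t_2$ and $\iota:=\int_{t_1}^{t_2}\|h\|$. By (6), $\|u(t_2)-y_{t_1}(t_2)\|\le2\iota$, and $\|y_{t_2}-y_{t_1}\|\le4\iota$ on $[t_2,b]$. Lemma 4.1(b), applied to $y_{t_1}$, therefore gives
$$\tfrac\alpha6\|\hat u(t_2)-\hat u(t_1)\|\le V(t_1)-V(t_2)+5|E|\,\iota .$$
Lemma 4.1(a), applied to $y_a$, gives
$$V(a)-V(b)\le|E|\max_{t'}\|\hat y_a(t')-\hat u(b)\|\le|E|\Big(2\|\hat u(b)-\hat u(a)\|+6\int_a^b\|h\|\Big).$$
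Summing over partitions, we find that the length of $\hat u$ on $[a,b]$ is at most
$$\frac{6|E|}\alpha\Big(2\|\hat u(b)-\hat u(a)\|+11\int_a^b\|h\|\Big).$$
This implies (14).

Lemma 4.2 with $r/6$ in place of $r$, together with (6), gives $\|u(t)-u_0\|\le r/2+2\delta<r$. Then (14) gives
$$\ell_u([0,t])\le7K(r/2+5\delta)\le5Kr\le\eta/(2c).$$
So the solution continues up to time $\delta$, as in Lemma 4.2. □

### 4.2. The characterization

**Theorem 4.4.** *Consider the assertions:*

(a) *$f$ is pln at $u_0$.*

(b) *Condition (C) holds, and some admissible $A$ has property $W_1(\delta,\Gamma\cap B[u_0,\delta],\delta,L)$ for some $\delta>0$ and $L\ge1$.*

*In any Hilbert space, (b) implies (a) and $A=\partial_Pf$ near $u_0$. If $H$ is finite dimensional, (a) implies (b) with $A=\partial_Pf$ and $L=2$.*

**Proof. I) (b) implies (a).** Put $a:=\log(2L)$ and $M:=M(L,a)$. Choose $\varepsilon>0$ with
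$$\max\{3LMa\varepsilon,\ 3L\varepsilon,\ a\varepsilon^2\}\le\delta.$$
Choose $r\le\varepsilon$ such that $f\ge f(u_0)-1$ on $B[u_0,r]$, and such that (C) applies with this $\varepsilon$ to all of $\operatorname{dom}f\cap B[u_0,r]$. Put $\sigma:=r/10$.

Let $m,x,v$ and $\lambda=\sigma^2/m$ be as in Lemma 2.4, and let $(p,w)$ satisfy (12). Both $\lambda\|v\|+\lambda\|w\|$ and $\zeta:=\|p-x+\lambda(w-v)\|$ are at most $\varepsilon$. By (C), $x$ and $p$ are joined in $\Gamma$ by a curve of length $\ell\le2L\varepsilon$.

Any such curve lies in $B[u_0,\delta]$ and satisfies (7) with $q=1$ and $T=a\lambda\le\delta$, because $3LM\varepsilon\le\delta/a$. Proposition 2.2 replaces it by a curve in $\Gamma$ of length at most $\ell/2+L\zeta\le2L\varepsilon$. We can therefore iterate, and in the limit $\|p-x\|\le2L\zeta$. Lemmas 2.3 and 2.4 give the conclusion.

**II) (a) implies (b) in $\mathbb R^n$.** Condition (C) follows from Proposition 3.2. Keep the notation of Proposition 4.3. Let $x\in\Gamma\cap B[u_0,\delta/2]$ and $\int_0^\delta\|h\|\le\delta$.

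Approximate $(x,h)$ in $H\times L^1$ by data $(x_j,h_j)$ covered by that proposition. By (6), their solutions $u_j$ satisfy (2) with $L=2$. They therefore converge uniformly to a continuous mapping $u$ with values in $B[u_0,r]$ and variation at most $\eta/c$. The limits also satisfy (2) with $L=2$.

Put $\mu:=|du|+(1+\|h\|)\,dt$ and $\xi_j:=h_j-\dot u_j$. For $J=[t',t]$, (14) gives
$$\limsup_j\int_J(1+\|\xi_j\|)\le7K\mu(J).$$
Let $y\in\operatorname{dom}f\cap B$ and $\omega:=\max_J\|u-u(t)\|$. Integrate (3) along $(u_j,\xi_j)$ and use Fatou's lemma. This gives
$$\begin{aligned}\Big\langle\int_Jh-u(t)+u(t'),\,y-u(t)\Big\rangle\le{}&\int_J\big(f(y)-f(u)\big)\\&+7K\mu(J)\big(\omega+c(\|y-u(t)\|+\omega)^2\big).\end{aligned} \tag{15}$$

∗ **Absolute continuity.** The function $t\mapsto\mu([0,t])$ is continuous and strictly increasing. Taking it as a new variable, we may differentiate from the left with respect to $\mu$, at $\mu$-almost every point. If $du$ had a nonzero singular part, there would thus be $t>0$ and a unit vector $e$ such that, as $t'\uparrow t$,
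$$\frac{u(t)-u(t')}{\mu(J)}\to e,\qquad\frac1{\mu(J)}\int_J(1+\|h\|)\to0.$$
Divide (15) by $\mu(J)$. Since $f$ is bounded below on $B$, the limit gives
$$\langle e,u(t)-y\rangle\le7Kc\|y-u(t)\|^2.$$
This holds for $y=u_j(t')$, hence for $y=u(t')$. Dividing again by $\mu(J)$ and letting $t'\uparrow t$ gives $1\le0$. So $u$ is absolutely continuous.

∗ **Identification and uniqueness.** At a Lebesgue point $t$ of $h$ and $\dot u$, divide (15) by $t-t'$ and let $t'\uparrow t$. By lower semicontinuity, $f(u(t))<\infty$ and (3) holds at $(u(t),h(t)-\dot u(t))$ for all $y\in B$, with a finite $\chi$ independent of $y$. Thus $u$ solves (1).

By (6), any other absolutely continuous solution agrees with $u$ until it leaves $B$, hence throughout. This proves (b), with $\delta/2$ in place of $\delta$. □

## 5. Consequences and examples

Let $S\subset H$ be closed. Its proximal normal cone $N^P_S$ is the proximal subdifferential of its indicator function. The set is *prox-regular* at $u_0\in S$ if there is $c$ such that
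$$\langle v,y-x\rangle\le c\|v\|\|y-x\|^2$$
for all $x,y\in S$ near $u_0$ and $v\in N_S^P(x)$; see [19]. By homogeneity in $v$, this is equivalent to the pln property of the indicator. For sets, the restriction on the dimension in Theorem 4.4 disappears.

**Corollary 5.1.** *A closed subset $S$ of a Hilbert space is prox-regular at $u_0\in S$ if and only if its indicator satisfies (C) and $N^P_S$ has property $W_1(\delta,S\cap B[u_0,\delta],\delta,L)$ for some $\delta$ and $L$.*

**Proof.** These conditions imply prox-regularity by Theorem 4.4. Conversely, apply Theorem 3.3 with $m=1$, which gives (C) and the $L^2$ property.

Since the values of $N_S^P$ are cones, the change of time $\tau=\int_0^t(1+\|h\|+\|\tilde h\|)$ preserves the form of (1), the estimate (2), and lengths. It turns two small $L^1$ forcing terms into terms bounded by $1$ on a short interval, to which the $L^2$ property applies. Uniqueness among absolutely continuous solutions follows from (6). □

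If a chain rule is available, it suffices to test constant forces and dependence on the initial value.

**Proposition 5.2.** *Let $A$ be admissible. Assume that $f(u(T))-f(u(0))=\int_0^T\langle\xi,\dot u\rangle$ whenever $u\in W^{1,2}(0,T;H)$ has endpoints in $\operatorname{dom}f$, $\xi\in L^2$, and $\xi\in A(u)$ almost everywhere. Then (b) of Theorem 3.3 still implies (a) if (W1) and (W2) are required only for constant forcing terms $h=\tilde h$.*

**Proof.** Decrease $r$ so that $(1+2\kappa)r\le\delta$. Put
$$\sigma:=\min\{r/10,\ \sqrt\delta/(2L^2\kappa^2)\},\qquad k:=\sqrt\delta/\sigma\ge2\kappa.$$
Let $m,x,v,\lambda$ be as in Lemma 2.4, and let $y\in B[u_0,r]$. If $f(y)>f(u_0)+2m$, the inequality in (10) follows from Young's inequality.

Otherwise, join $y$ to $x$ by a curve $\gamma$ in $N(\delta,km)$ of length at most $\kappa\|x-y\|$. Put $T:=\delta/(km)$, so that $T\|v\|^2\le km$. Let $U(\theta,\cdot)$ be the solution starting from $\gamma(\theta)$ with forcing $v$. Then $U$ is $L\kappa\|x-y\|$-Lipschitz in $\theta$, and $U(\theta,\cdot)\equiv x$ for $\theta\ge1$.

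For $\theta\in\,]-1,0[$, the path $t\mapsto U(\theta+2t/T,t)$ goes from $y$ to $x$. For almost every such $\theta$, Lemma 2.1 and the chain rule give
$$f(x)-f(y)-\langle v,x-y\rangle=-\int_0^T\Big\langle U_t,\,U_t+\frac2TU_\theta\Big\rangle\le\frac{L^2\kappa^2}T\|x-y\|^2\le\frac{\|x-y\|^2}{2\lambda}.$$
Lemma 2.4 concludes the proof. □

**Example 5.3 (Well-posedness alone does not imply the pln property).** On $\mathbb R$, let $f(0)=0$, $f(1/j)=1$ for integers $j\ge1$, and $f=+\infty$ elsewhere. Then $\partial_Pf=\mathbb R$ on $\operatorname{dom}f$, and the solutions of (1) are exactly the constants in $\operatorname{dom}f$. All the well-posedness properties above hold with $L=1$. However, $f$ is not pln at $0$, as one sees by taking $x=1/j$ and $v=y=0$ in (3).

**Example 5.4 (The dimension matters in Theorem 4.4).** On $\ell^2$, consider the convex function $f(x)=\frac12\sum_j4^jx_j^2$, for which $\Gamma=\ell^2$. The unforced trajectory has coordinates $x_je^{-4^jt}$. Its length on $[4^{-j},2\cdot4^{-j}]$ is at least $(e^{-1}-e^{-2})|x_j|$. For $x\notin\ell^1$, it therefore has infinite length near $t=0$, and (b) of Theorem 4.4 fails at $u_0=0$. This is why Theorem 3.3 is formulated with bounds on the energy of the data.
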